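# HOW MUCH AUC MUST A POOLED INTERACTION HISTORY LOSE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lightweight temporal link predictors replace an interaction history by a sum of event embeddings. When the label depends on pairwise event interactions that are twice differentiable in time, recent work shows that $O(Jr)$ pooled coordinates, for $J$ event types and $r$ time bins, lose at most $O(r^{-2})$ in optimal AUC. We determine how far this rate can be improved. We construct a random additive summary of the same order of width, drawn without seeing the data or the interaction kernel. Once the bins are no wider than the decay time, it divides the bound by $\sqrt{Jr}$ in expectation over the draw. One further sum, computed in a query-dependent second pass, gains this factor again when interactions are dense. We then prove matching lower bounds for a normalized class of interactions with $s\ge2$ bounded derivatives. For finite-precision embeddings of effective width $P$, the worst-case loss has order $(J/P)^s$ for a fixed encoder, $(J/P)^sP^{-1/2}$ for a random or learned encoder, and $(J/P)^sP^{-1}$ with two or more passes. These rates are exact up to constants when $P$, the precision in bits, and the permitted history length exceed constant multiples of $J$, $\log P$, and $P^4$, respectively. On the same class, recurrent encoders can save at most a logarithmic factor in memory.

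## 1 INTRODUCTION

Future link prediction requires a model to decide what to keep from a long history of timestamped events. One option is to embed each event separately and add the embeddings. Such a summary is easy to update and can be reused across queries. Other options carry a recurrent memory or revisit the history for every query, at greater cost.

Anonymous (2026) reports that simple pooling is competitive on temporal text-attributed graphs, and supports this finding with upper bounds on the AUC lost by additive summaries. The most detailed bound, their Proposition 3, allows smooth interactions between pairs of events. It keeps two decayed sums for each of $J$ event types and $r$ time bins, and guarantees a loss of order $r^{-2}$. An upper bound alone does not tell us whether this loss comes from binning, from additivity, or from limited memory. This leads to our central question: **How much AUC must a pooled history lose, and which kinds of extra processing reduce the loss?**

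We first show that binning is wasteful. Its errors can point in the same direction in every bin. We instead use compressed sensing to locate concentrated mass at finer time scales, and a random projection to remove the remaining bias. **At the same order of width, the expected loss falls by the square root of the width.** The encoder is additive and independent of the query. If the model can also compute one query-dependent sum in a second pass, the leading error cancels and the loss falls again.

We next prove that these gains are optimal in the worst case, for a normalized model with finite-precision embeddings. Table 1 gives the three resulting rates. For twice differentiable interactions and a fixed number of types, the exponents are $2$, $5/2$, and $3$. **Training the encoder does not improve on the rate of a random one, and further passes do not improve on the second.**

Table 1: Worst-case AUC loss in the normalized class with $s\ge2$ derivatives, $J$ types, and effective width $P$. Each entry is both an upper and a lower bound, up to constants, in the regime of Theorem 2.

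| Encoder | AUC loss | Width for loss $\delta$ ($s=2$, $J=1$) |
|---|---|---|
| One pass, fixed for all distributions | $(J/P)^s$ | $\delta^{-1/2}$ |
| One pass, random or learned | $(J/P)^sP^{-1/2}$ | $\delta^{-2/5}$ |
| Two or more adaptive passes | $(J/P)^sP^{-1}$ | $\delta^{-1/3}$ |

Our contributions are as follows:

- **We improve the guarantee for additive summaries.** Under the assumptions of the earlier proposition and $r\ge\beta T$, where $\beta$ is the decay rate and $T$ the window, a random encoder gains a factor $\sqrt{Jr}$ in expectation (Theorem 1).
- **We identify the exact rates.** For the normalized class, with sufficient width, precision, and history length, we prove matching bounds without logarithmic factors (Theorem 2).
- **We limit the benefit of recurrence.** The last two lower bounds extend to arbitrary recurrent encoders, with memory in bits in place of width (Theorem 3).

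## 2 PRELIMINARIES AND RELATED WORK

### 2.1 Preliminaries

**Histories with Pairwise Interactions.** We use the model of Anonymous (2026, Appendix E.3), with a general smoothness order $s\ge2$. A history $H$ is a finite list of events $z_i=(m_i,a_i)$, with type $m_i\in[J]$ and age $a_i\in[0,T]$. Ties in age are allowed. Write $w(m,a)=e^{-\beta a}$ and $w_i=w(z_i)$. Given a context $C$, which may contain the query, the label $Y$ has conditional probability

$$
\eta=q_C(Z),\qquad Z=\sum_i w_iv_C(m_i)+\lambda\sum_{j<i}w_iw_jK_C(z_i,z_j). \tag{1}
$$

Here $q_C:\mathbb R\to[0,1]$ is $L$-Lipschitz and $K_C$ is symmetric. Each function $k_{mn}(a,a')=K_C((m,a),(n,a'))$ is $s$ times continuously differentiable. Its partial derivatives of order $s$ are bounded by $K_s\omega_{mn}$, where $\omega_{mn}=\omega_{nm}\in[0,1]$ may depend on $C$. With $W_m=\sum_{i:m_i=m}w_i$, we assume almost surely that

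$$
W:=\sum_mW_m\le W_0,\qquad D:=\max_m\sum_n\omega_{mn}W_n\le D_0. \tag{2}
$$

An *instance* consists of $v,K,q$ and a distribution of $(H,C)$. All maps are measurable. The symbols $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ hide constants that depend only on $s$.

**AUC Loss.** The context includes an evaluation group $B$, with $\mathbb P(Y=1\mid B)=1/2$. AUC is computed within groups, with half credit for ties, and then averaged. For a statistic $S$ of $(H,C)$, let $\Delta(S)$ be the optimal AUC from $(H,C)$ minus the optimal AUC from $(S,C)$. A summary is *additive* if $S=\sum_i\phi(z_i)$.

Put $\eta_S=\mathbb E[\eta\mid S,C]$, and let primes denote an independent copy within the same group. A score $f$ has AUC $\frac12+\mathbb E[(\eta-\eta')\operatorname{sgn}(f-f')]$, so

$$
\Delta(S)=\mathbb E|\eta-\eta'|-\mathbb E|\eta_S-\eta_S'|. \tag{3}
$$

By the triangle and Cauchy–Schwarz inequalities, this is at most $(2\mathbb E(\eta-\eta_S)^2)^{1/2}$. Hence every estimate $\widehat Z$ computed from $(S,C)$ satisfies

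$$
\Delta(S)^2\le2L^2\,\mathbb E(Z-\widehat Z)^2. \tag{4}
$$

Both facts are from Anonymous (2026, Appendix E.1).

### 2.2 Related Work

**Sum Pooling.** Additive summaries are the latent representations of Deep Sets (Zaheer et al., 2017). Wagstaff et al. (2022) and Syed et al. (2026) show that the width needed for universality grows with the set size. We study widths far below the history length, where some loss is unavoidable.

**Distributed Estimation.** The closest work outside temporal graphs is Gopalan et al. (2025). Two parties hold distributions and estimate the mean of a kernel over their product. For smooth kernels, that work obtains the exponent $s+1$ with interactive communication. It also separates one-way from interactive protocols for bounded kernels. Our second pass uses their debiasing idea. We obtain the exponent $s+1$ from additive measurements of a single history, identify the one-pass exponent $s+\frac12$, and prove lower bounds on pooled width and AUC.

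**Randomized Approximation.** A square-root gain from randomization is classical in quadrature (Bakhvalov, 1959), and related gains arise for coresets (Li et al., 2023). Those methods evaluate the integrand or select points after inspecting the data, whereas our first pass does neither. We combine the theorem of Kashin (1977) and Garnaev & Gluskin (1984) with sign projections (Alon et al., 1999). Correcting a biased compressor by an unbiased compression of its residual appears in Horváth & Richtárik (2021).

**Sketching Lower Bounds.** Gribelyuk et al. (2025) use short integer vectors in the kernel of a sketch to prove dimension lower bounds. Our Lemma 4 is a version of their lattice argument. Our multi-pass proof follows the principle behind the Gap-Hamming lower bound: inner products cannot concentrate on large product sets (Chakrabarti & Regev, 2012; Vidick, 2012).

## 3 RANDOMIZED HISTORY SUMMARIES

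### 3.1 The Summary

View the history as the measure $\mu=\sum_iw_i\delta_{z_i}$. Write $\mu(f)=\int f\,d\mu$ and $K(\mu,\nu)=\iint K_C\,d\mu\,d\nu$, and let $d(z)=K_C(z,z)$. Then

$$
Z=\mu(v)+\tfrac\lambda2\big[K(\mu,\mu)-\mu(wd)\big]. \tag{5}
$$

**First Pass.** We store exact polynomial moments on $r$ time bins for each type. For finer scales, we store a geometrically decreasing number of compressed sensing measurements, followed by a random projection of all these scales together. The result is an estimate $\widehat\mu$ of $\mu$ with negligible bias. We keep two independent estimates $\widehat\mu,\widehat\mu'$ and replace $K(\mu,\mu)$ by $K(\widehat\mu,\widehat\mu')$.

**Second Pass.** Once the context is known, one scalar sum gives $K(\mu,\widehat\mu)+K(\mu,\widehat\mu')-\mu(wd)$. The remaining error is a product of two small errors, because

$$
K(\mu,\mu)-\big[K(\mu,\widehat\mu)+K(\mu,\widehat\mu')-K(\widehat\mu,\widehat\mu')\big]=K(\widehat\mu-\mu,\widehat\mu'-\mu). \tag{6}
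$$

### 3.2 Randomization Improves the Rate

The random encoder is drawn once, independently of the data. It is shared by all histories and known to the readout.

**Theorem 1 (Improved additive summaries).** *For every integer $r\ge\max\{1,\beta T\}$, there is a random additive summary $S_1$ with $O(Jr)$ coordinates, whose distribution depends only on $s,J,r,\beta,T$, such that every instance satisfying (1)–(2) obeys*

$$
\boxed{\mathbb E_\phi\,\Delta(S_1)\lesssim\frac{L|\lambda|K_sT^sD_0W_0}{r^s\sqrt{Jr}}.} \tag{7}
$$

*Appending one sum whose encoder depends on $S_1$, $C$, and the kernel gives a summary $S_2$ with*

$$
\mathbb E_\phi\,\Delta(S_2)\lesssim\frac{L|\lambda|K_sT^sW_0^2}{r^s\,Jr}. \tag{8}
$$

At $s=2$, the earlier guarantee is $\sqrt2L|\lambda|T^2D_0W_0r^{-2}(K_2/2+\beta\ell/4)$, where $\ell$ bounds the first derivatives. Equation (7) removes the second term and divides the first by $\sqrt{Jr}$, up to a constant. It retains the factor $D_0$ for sparse interactions and allows arbitrary dependence among events. The proof is in Appendix A.

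The quantifiers differ in one respect. The earlier bound holds for one encoder on all instances, while (7) holds on each instance in expectation. We next show that this difference is necessary at finite precision.

## 4 UNDERSTANDING THE LIMITS OF POOLING

Lower bounds for learned encoders require a restriction such as finite precision. If an instance uses finitely many event values, rationally independent embeddings make one real coordinate lossless.

A *$(p,b)$-summary* is an exact sum of embeddings in $(\mathbb Z\cap[-2^b,2^b])^p$. An *adaptive $(p,b)$-summary* computes $p$ such scalar sums in sequence. Each encoder may depend on $C$ and on all earlier sums, so up to $p$ passes are allowed.

The *normalized class* $\mathcal P(J,N)$ contains the instances with at most $N$ events and

$$
T=\beta=L=1,\qquad |v_C|\le N^{-1},\qquad\lambda=N^{-2},
$$

in which all partial derivatives of $k_{mn}$ of orders $0,\dots,s$ are bounded by one. Thus $Z$ has at most constant size, and (2) holds with $\omega_{mn}=1$ and $D_0=W_0=N$. Define

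$$
G_{\rm fix}=\inf_{\phi}\sup_{\mathcal P(J,N)}\Delta,\qquad
G_{\rm one}=\sup_{\mathcal P(J,N)}\inf_\phi\Delta,\qquad
G_{\rm multi}=\sup_{\mathcal P(J,N)}\inf_{\text{adaptive }\phi}\Delta,
$$

with infima over $(p,b)$-summaries. In the last two quantities, the encoder is chosen with full knowledge of the instance. A long word can hold several sums, so the relevant budget is the *effective width*

$$
P=p\Big(1+\frac b{\log_2N}\Big).
$$

In particular, $P\asymp p$ when $b=O(\log N)$.

**Theorem 2 (Exact rates).** *There is a constant $\gamma=\gamma(s)$ such that, if $p\ge2$, $P\ge\gamma J$, $b\ge\gamma\log_2P$, and $N\ge(\gamma P)^4$, then*

$$
\boxed{G_{\rm fix}\asymp\Big(\frac JP\Big)^s,\qquad
G_{\rm one}\asymp\Big(\frac JP\Big)^s\frac1{\sqrt P},\qquad
G_{\rm multi}\asymp\Big(\frac JP\Big)^s\frac1P.} \tag{9}
$$

*The second rate is attained in expectation by a random encoder that does not depend on the instance. The third is attained with two passes. Each of the last two lower bounds holds on a single instance with constant context, against all encoders.*

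Appendix A.4 proves the upper bounds, and Appendix B proves the lower bounds.

**How much does learning help?** A fixed encoder has a direction that it cannot see, and an instance can align its kernel with that direction. Randomization prevents this alignment. Learning gives no further improvement in the worst-case rate, because one kernel can contain many orthogonal tests of the old events. In our hard instance, a recent burst of events selects which test matters.

**How much do additional passes help?** A second pass can identify that burst and evaluate the selected test. If both the old and the recent events are spread over many times, however, the label depends on a bilinear form of nearly full rank. Even adaptive sums leave a constant fraction of its variance unexplained.

A variance bound alone does not imply an AUC bound, since the posterior can change without changing the ranking much. Lemma 3 supplies the required converse to (4), using a fourth moment.

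## 5 CHARACTERIZING THE ADVANTAGE OF RECURRENCE

We finally remove additivity. A *$k$-pass recurrent encoder* reads the events from oldest to newest $k$ times, breaking ties by a fixed rule on types. Its next state is an arbitrary function of the current state, the event, the pass number, and the context. The summary is its final state.

**Theorem 3 (Recurrent encoders).** *There is an absolute constant $\gamma'$ such that the following holds for integers $M\ge J$ and $N\ge\gamma'M$.*

1. *One instance in $\mathcal P(J,N)$ forces $\Delta\gtrsim(J/M)^sM^{-1/2}$ for every one-pass encoder with an $M$-bit state.*
2. *One instance in $\mathcal P(J,N)$ forces $\Delta\gtrsim(J/M)^sM^{-1}$ for every $k$ and every $k$-pass encoder with a state of at most $M/k$ bits.*

The bounds hold for each fixed seed, so they also cover randomized encoders. The integer summaries of Appendix A.4 use $O(Jr\log N)$ bits when $2Jr\le N$. For $r$ above a constant and $N\ge\gamma'Jr$, Theorem 3 shows that matching their worst-case loss with the same number of passes requires $\gtrsim Jr$ bits. **In this regime, recurrence can save at most a factor $O(\log N)$ in memory.**

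**Interpretation and scope.** These results concern retained information. They do not charge for storing the encoder or running the readout. The hard instances contain simultaneous events and specially chosen kernels, and we make no claim that benchmark data resemble them. Our lower-bound constants are small. We do not determine the rate for $P\ll J$, and for histories shorter than Theorem 2 requires we prove only the lower bounds of Theorem 3.

## 6 CONCLUSION

For smooth pairwise interactions, the known $r^{-2}$ guarantee can be improved without leaving additive summaries. In the normalized finite-precision regime of Theorem 2, randomization raises the exponent by one half and a second pass raises it by another half. Learning the encoder and adding further passes leave these worst-case exponents unchanged.

## REPRODUCIBILITY STATEMENT

The paper contains no experiments. Apart from textbook facts, the proofs use one external result, stated in Appendix A.1.

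## A IMPROVED SUMMARIES: PROOFS

We first sketch a vector with decaying blocks, then apply this sketch to a measure. In this appendix, the history and context are fixed and expectations are over the encoder.

### A.1 An Unbiased Block Sketch

We use the following form of the Kashin–Garnaev–Gluskin theorem. For all $1\le k\le n$, there is a matrix $F\in\{\pm1\}^{k\times n}$ such that

$$
\|x\|_2\le c_*\sqrt{\frac{\log(en/k)}k}\,\|x\|_1\qquad(x\in\ker F), \tag{10}
$$

where $c_*$ is absolute. This form follows from the restricted isometry property of random sign matrices (Baraniuk et al., 2008); see Foucart & Rauhut (2013, Chapters 6, 9, and 10).

**Lemma 1.** *Let $R,\Lambda\ge1$ be integers, and consider vectors $y=(y_1,\dots,y_\Lambda)$ with $y_\ell\in\mathbb R^{sR2^\ell}$. There are $O(R)$ random linear measurements, with coefficients in $\{0,\pm1\}$, and a decoder $\widehat y$ with the following properties. If $\|y_\ell\|_1\le u2^{-\ell/4}$ for all $\ell$, then for every vector $f$,*

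$$
\mathbb E\widehat y=y,\qquad\mathbb E\langle f,\widehat y-y\rangle^2\lesssim(u/R)^2\|f\|_2^2.
$$

*Moreover, $\|\widehat y\|_1\le(1+2\dim y)\|y\|_1$ always holds.*

*Proof.* **Step 1: Recover the concentrated part.** Measure $y_\ell$ with a matrix from (10) having $k_\ell=\lfloor R2^{-\ell/4}\rfloor$ rows. This uses at most $6R$ rows in total. Let $\widetilde y_\ell$ have minimum $\ell_1$ norm among vectors with the same measurements, breaking ties by Euclidean norm. The error $e_\ell=y_\ell-\widetilde y_\ell$ lies in the kernel and has $\|e_\ell\|_1\le2\|y_\ell\|_1$.

If $k_\ell\ge1$, then (10) gives $\|e_\ell\|_2^2\lesssim u^2\ell2^{-\ell/4}/R$. If $k_\ell=0$, then $\widetilde y_\ell=0$ and $R<2^{\ell/4}$, so the same bound holds. Summing gives $\|e\|_2^2\lesssim u^2/R$.

**Step 2: Remove the bias.** Also store $Gy$, where $G$ has $R$ rows of independent random signs. Set

$$
\widehat y=\widetilde y+R^{-1}G^\top(Gy-G\widetilde y)=\widetilde y+R^{-1}G^\top Ge.
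$$

The vector $e$ does not depend on $G$, so $\mathbb E\widehat y=y$. For a row $g$ of $G$,

$$
\operatorname{Var}\langle f,\widehat y\rangle\le R^{-1}\mathbb E\big[\langle g,f\rangle^2\langle g,e\rangle^2\big]\le3\|f\|_2^2\|e\|_2^2/R.
$$

The last claim follows because the entries of $R^{-1}G^\top G$ lie in $[-1,1]$. □

### A.2 Sketching a Measure

**Interpolation.** Put $h=T/r$ and $\Lambda=\lceil(s+1)\log_2(2Jr)\rceil$. At level $\ell\ge0$, divide $[0,T]$ into $r2^\ell$ equal cells. Place $s$ equally spaced nodes in each cell, including its endpoints. The node set $X_\ell$ has at most $sr2^\ell$ elements. Let

$$
\mathcal I_\ell f=\sum_{x\in X_\ell}f(x)\psi_{\ell,x}
$$

be the continuous piecewise polynomial interpolant of degree $s-1$. Its Lagrange basis satisfies $\sum_x|\psi_{\ell,x}|\lesssim1$ pointwise.

For $\ell\ge1$, define $c_{\ell,x}(f)=(f-\mathcal I_{\ell-1}f)(x)$. This functional is a signed measure of total variation $O(1)$. Since $\mathcal I_\ell\mathcal I_{\ell-1}=\mathcal I_{\ell-1}$,

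$$
\mathcal I_\Lambda f=\mathcal I_0f+\sum_{\ell=1}^\Lambda\sum_{x\in X_\ell}c_{\ell,x}(f)\psi_{\ell,x}. \tag{11}
$$

Suppose $f$ is continuous and is $s$ times continuously differentiable on each closed level-zero cell. Write $|f|_s$ for the maximum of $|f^{(s)}|$ over these cells. The Lagrange remainder formula gives

$$
\|f-\mathcal I_\ell f\|_\infty\le(h2^{-\ell})^s|f|_s,\qquad|c_{\ell,x}(f)|\lesssim(h2^{-\ell})^s|f|_s. \tag{12}
$$

For a function $f=(f_m)_m$ of events, the operators act on each type separately, and $|f|_s=\max_m|f_m|_s$.

**Measurements.** Let $\mu=(\mu_m)_m$ be any finite positive measure on events, with type masses $W_m$. Define $W,D$ as in (2). Store all the values $\mu_m(\psi_{0,x})$. They determine $W_m$ and $\mu(\mathcal I_0f)$ for every $f$. For $1\le\ell\le\Lambda$, put

$$
\theta_\ell=2^{-\lceil\ell/4\rceil},\qquad y_{m,\ell,x}=\theta_\ell\,\mu_m(\psi_{\ell,x}).
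$$

Then $\|y_{m,\ell}\|_1\lesssim W_m2^{-\ell/4}$. Padding with zeros as needed, apply Lemma 1 to each type with $R=r$, and once to all types together with $R=Jr$. Draw these $J+1$ sketches independently. All stored values have the form $\int\Phi\,d\mu$ for a random map $\Phi$ with $O(Jr)$ coordinates.

**Reconstruction.** Decode $\widehat y_m$ from its own sketch if $W_m\le W/J$, and from the joint sketch otherwise. Define a finitely supported signed measure by

$$
\widehat\mu(f)=\mu(\mathcal I_0f)+\sum_{m,\ell,x}\theta_\ell^{-1}\widehat y_{m,\ell,x}\,c_{\ell,x}(f_m).
$$

By (11), its mean is $\bar\mu(f)=\mu(\mathcal I_\Lambda f)$. Write

$$
\xi=\widehat\mu-\bar\mu,\qquad\zeta=\bar\mu-\mu,\qquad u_m=\min\{W_m,W/J\}.
$$

Lemma 1 and independence give, for every $f$,

$$
\mathbb E\xi(f)^2\lesssim r^{-2}\sum_mu_m^2\sum_{\ell=1}^\Lambda2^{\ell/2}\sum_{x\in X_\ell}c_{\ell,x}(f_m)^2. \tag{13}
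$$

We will also use

$$
\sum_mu_m^2\le W^2/J,\qquad\|\bar\mu_m\|_{\rm TV}\lesssim W_m,\qquad|\zeta(f)|\le Wh^s2^{-s\Lambda}|f|_s. \tag{14}
$$

**Lemma 2.** *Let $\widehat\mu,\widehat\mu'$ come from independent copies of this sketch. Then*

$$
\mathbb E\big(\widehat\mu(f)-\mu(f)\big)^2\lesssim h^{2s}W^2|f|_s^2/(Jr), \tag{15}
$$

$$
\mathbb E\big(K(\widehat\mu,\widehat\mu')-K(\mu,\mu)\big)^2\lesssim K_s^2h^{2s}D^2W^2/(Jr), \tag{16}
$$

$$
\mathbb E\,K(\widehat\mu-\mu,\widehat\mu'-\mu)^2\lesssim K_s^2h^{2s}W^4/(Jr)^2. \tag{17}
$$

*Proof.* **Step 1: Bound linear errors.** Insert (12) into (13). The sum over levels is controlled by $\sum_\ell2^{(3/2-2s)\ell}\lesssim1$, so

$$
\mathbb E\xi(f)^2\lesssim h^{2s}W^2|f|_s^2/(Jr). \tag{18}
$$

Together with (14) and $2^\Lambda\ge Jr$, this proves (15). Using $|c_{\ell,x}(f)|\lesssim\|f\|_\infty$ instead gives

$$
\mathbb E\xi(f)^2\lesssim W^22^{3\Lambda/2}\|f\|_\infty^2. \tag{19}
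$$

**Step 2: Bound the product of the random errors.** Apply (12) in the variable with the finer level, and the total variation bound in the other variable. As $s\ge2$,

$$
|(c_{\ell,x}\otimes c_{\ell',x'})k_{mn}|\lesssim K_s\omega_{mn}h^s2^{-s\max\{\ell,\ell'\}}\le K_s\omega_{mn}h^s2^{-\ell-\ell'}.
$$

Apply (13) first conditionally on $\xi'$, and then to $\xi'$. Each of the two sums over levels and nodes contributes $O(r\sum_\ell2^{-\ell/2})=O(r)$. Thus

$$
\mathbb EK(\xi,\xi')^2\lesssim K_s^2h^{2s}r^{-2}\sum_{m,n}\omega_{mn}^2u_m^2u_n^2. \tag{20}
$$

The last sum is at most $D^2W^2/J$, since $\sum_n\omega_{mn}^2u_n^2\le D^2$. It is also at most $W^4/J^2$.

**Step 3: Prove (16).** Expand the error as

$$
K(\zeta,\bar\mu)+K(\mu,\zeta)+K(\xi,\bar\mu)+K(\bar\mu,\xi')+K(\xi,\xi').
$$

By (14), both $|K(\cdot,\mu)|_s$ and $|K(\cdot,\bar\mu)|_s$ are $O(K_sD)$. Bound the first two terms by (14), the next two by (18), and the last by (20).

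**Step 4: Prove (17).** The expression inside the square is

$$
K(\xi,\xi')+K(\xi,\zeta)+K(\zeta,\xi')+K(\zeta,\zeta).
$$

Equation (20) bounds the first term. By (14), $\|K(\cdot,\zeta)\|_\infty\le WK_sh^s2^{-s\Lambda}$. Equation (19) and $\|\zeta\|_{\rm TV}\lesssim W$ now bound the root mean square of each other term by

$$
O\big(W^2K_sh^s2^{-(s-3/4)\Lambda}\big)\lesssim W^2K_sh^s/(Jr).\qquad\square
$$

### A.3 Proof of Theorem 1

*Proof.* **Step 1: Define the summary.** Take $\mu=\sum_iw_i\delta_{z_i}$. Let $S_1$ contain two independent sketches of $\mu$, together with $\sum_{i:m_i=m}w_i^2\psi_{0,x}(a_i)$ for all $m,x$. This summary is additive and has $O(Jr)$ coordinates. In (5), it determines $\mu(v)$ exactly, and (16) controls the estimate of $K(\mu,\mu)$.

**Step 2: Estimate the diagonal.** The extra coordinates determine $\mu(w\,\mathcal I_0d)$. It remains to estimate $\mu(wg)$, where $g=d-\mathcal I_0d$.

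For each type $m$, set $f_m=wg_m$ on the level-zero cells $I$ with $\min_Iw\le W_m$, and set $f_m=0$ elsewhere. The other cells contain no event of type $m$, so $\mu(f)=\mu(wg)$. The function $f$ is continuous because $g$ vanishes at cell endpoints. It is known to the readout and does not depend on the seed.

On each cell, $g_m$ has $s$ zeros and $|g_m^{(s)}|\le2^sK_s\omega_{mm}$. Rolle's theorem gives

$$
|g_m^{(j)}|\le2^sK_s\omega_{mm}h^{s-j},\qquad0\le j\le s.
$$

Since $\beta h\le1$, we have $w\le eW_m$ on the retained cells. The product rule yields $|f_m|_s\lesssim K_s\omega_{mm}W_m\le K_sD$. We estimate $\mu(f)$ by $\widehat\mu(f)$ and apply (15).

**Step 3: Convert to AUC.** For every admissible history and context, the resulting estimate satisfies

$$
\mathbb E_\phi(Z-\widehat Z)^2\lesssim\lambda^2K_s^2h^{2s}D_0^2W_0^2/(Jr).
$$

Apply (4) for each seed and average. Jensen's inequality proves (7).

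**Step 4: Add the second pass.** Append the sum $\mu(g_2)$, where

$$
g_2(z)=K(z,\widehat\mu)+K(z,\widehat\mu')-w(z)d(z).
$$

Set $\widehat Z=\mu(v)+\frac\lambda2[\mu(g_2)-K(\widehat\mu,\widehat\mu')]$. By (6), $Z-\widehat Z=\frac\lambda2K(\widehat\mu-\mu,\widehat\mu'-\mu)$. Equations (17) and (4) prove (8). □

### A.4 Upper Bounds in Theorem 2

*Proof.* We work in $\mathcal P(J,N)$ and put $\delta=2^{-\Lambda}\le(Jr)^{-s-1}$.

**Step 1: Round the events.** Move each age to a nearest node of $X_\Lambda$, and round each weight down to a multiple of $\delta$. Let $\mu^\flat=\sum_iw_i^\flat\delta_{z_i^\flat}$. The functions $K$ and $wd$ are bounded and Lipschitz in age, so replacing $\mu$ by $\mu^\flat$ in (5) changes its value by $O(\delta)$.

At a node of $X_\Lambda$, each $\psi_{\ell,x}$ with $\ell\le\Lambda$ is rational, with denominator dividing $(s-1)!\,2^{(s-1)\Lambda}$. Therefore

$$
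(s-1)!\,2^{(s+1)\Lambda}\,w^\flat\,\Phi(z^\flat)
$$

is an integer vector. Since $\|\Phi(z)\|_\infty\lesssim1$, its entries have $O(\log(2Jr))$ bits.

**Step 2: Apply the three readouts.** Here $|wd|_s\lesssim1$, so the diagonal needs no separate construction.

For a fixed encoder, keep only the level-zero coordinates and substitute the measure $f\mapsto\mu^\flat(\mathcal I_0f)$ into (5). By (12), the error is always $O(r^{-s})$.

For one random pass, apply (15) with $f=wd$ and (16) to $\mu^\flat$. The root mean square error is $O(r^{-s}(Jr)^{-1/2})$.

For two passes, Lemma 1 gives $\|\widehat\mu\|_{\rm TV}\le N(2Jr)^{O(1)}$ for every seed. Encode an event in the second pass by the integer nearest to $w^\flat g_2(z^\flat)/(N\delta)$. It has $O(\log(2Jr))$ bits. This rounding changes $\widehat Z$ by $O(\lambda N^2\delta)=O(\delta)$. By (17), the root mean square error is $O(r^{-s}(Jr)^{-1})$.

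Equation (4) converts each error into an AUC bound. In the random cases, every instance also has a seed that achieves the expected bound.

**Step 3: Pack the coordinates.** If $Jr\le P$, these schemes have at most $c_1Jr$ first-pass coordinates, and all entries have magnitude at most $2^{b_0}$, where $b_0=\lceil c_1\log_2(2P)\rceil$ and $c_1=c_1(s)$. Let $b_1=b_0+\lceil\log_2N\rceil+2\lesssim\log_2N$.

Treat $t$ coordinates as signed digits in base $2^{b_1}$. Every digit sum has magnitude below half the base, so the packed sum determines all $t$ sums. The packed entries have magnitude at most $2^b$ if

$$
t=1+\lfloor(b-b_0-1)/b_1\rfloor.
$$

For large $\gamma$, we have $b\ge2b_0+2$, and hence $t\gtrsim1+b/\log_2N$. Thus $p-1$ words hold at least $c_2P$ coordinates, with $c_2=c_2(s)>0$. Reserve the last word for the second pass and choose $r=\lfloor\min\{1,c_2/c_1\}P/J\rfloor$. For large $\gamma$, this gives $r\asymp P/J$ and proves all three upper bounds. □

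## B LIMITS OF POOLING AND RECURRENCE: PROOFS

All instances in this appendix have constant context and one evaluation group. We first relate AUC loss to unexplained variance. We then show that a small summary leaves variance in most directions.

### B.1 From Unexplained Variance to AUC Loss

**Lemma 3.** *Let $U=\eta-\frac12$ and $V=\mathbb E[U\mid S]$. If $\Delta_{\rm Br}=\mathbb E(U-V)^2>0$, then*

$$
\Delta(S)\ge\frac{\Delta_{\rm Br}^{7/2}}{2(\mathbb EU^4)^{3/2}}.
$$

*Proof.* Let $F_U,F_V$ be the distribution functions, and let $(U',V')$ be an independent copy. Jensen's inequality gives $\mathbb E|U-V'|\le\mathbb E|U-U'|$. By (3),

$$
\Delta(S)\ge2\mathbb E|U-V'|-\mathbb E|U-U'|-\mathbb E|V-V'|=2\|F_U-F_V\|_2^2.
$$

The equality is the standard energy distance identity, obtained by writing $|u-v|=\int|\mathbf 1_{u\le t}-\mathbf 1_{v\le t}|\,dt$. Also,

$$
\Delta_{\rm Br}=\mathbb EU^2-\mathbb EV^2=\int2t\,(F_V-F_U)(t)\,dt.
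$$

The part with $|t|>t_0$ equals $\mathbb E(U^2-t_0^2)_+-\mathbb E(V^2-t_0^2)_+$, which is at most $\mathbb EU^4/(4t_0^2)$. The remaining part is at most $(8t_0^3/3)^{1/2}\|F_U-F_V\|_2$. Choose $t_0^2=\mathbb EU^4/(2\Delta_{\rm Br})$. Then $\Delta(S)\ge3\Delta_{\rm Br}^2/(16t_0^3)$, which implies the claim. □

### B.2 Small Summaries Leave Many Directions Unresolved

**Lemma 4.** *Let $R=\lfloor N^{1/4}\rfloor\ge n$, and let $F\in\mathbb Z^{p\times n}$ have entries of magnitude at most $2^b$. Then $\ker F$ contains at least $n-4P$ linearly independent integer vectors with sup norm at most $R$.*

*Proof.* Each row of $F$ takes at most $nR2^b+1\le2^b(R+1)^2$ values on $\{0,\dots,R\}^n$. Since $R+1\ge N^{1/4}$, some level set of $F$ contains at least

$$
2^{-bp}(R+1)^{n-2p}\ge(R+1)^{n-4P}
$$

points. A subset of this grid with affine dimension $k$ projects injectively onto some $k$ coordinates, so it has at most $(R+1)^k$ points. The level set therefore has affine dimension at least $n-4P$. Differences of its points give the required vectors. □

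Fix $\varepsilon=2^{-34}$, an integer $Q\ge1$, and a positive multiple $n$ of $8$. Let $X$ be uniform on $\mathcal B=\{-Q,\dots,Q\}^n$. Call a nonempty set $\Omega\subseteq\mathcal B$ *thin* if the covariance of the uniform distribution on $\Omega$ has at least $n/4$ eigenvalues below $\varepsilon^2Q^2$.

**Lemma 5.**

1. *If $Q\ge1/\varepsilon$, every thin set has probability at most $2^{1-n}$.*
2. *Suppose $nR\le\varepsilon Q$. Partition $\mathbb Z^n$ into cosets of lattices, each lattice containing $7n/8$ linearly independent vectors of sup norm at most $R$. The lattice may vary between classes. With probability at least $1-2^{1-n}$, the class of $X$ meets $\mathcal B$ in a set that is not thin.*

*Proof.* Put $\rho=Q\sqrt n$.

**Step 1: Pack translates of a thin set.** Let $\Omega$ be thin. Let $\mathcal L\subseteq\mathbb Z^n$ be a lattice whose span has dimension at least $7n/8$, and suppose every point of the span is within $\varepsilon\rho/2$ of $\mathcal L$. We claim that $\Omega+\mathcal L$ has at least $16^n|\Omega|/2$ points of norm at most $3\rho$.

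The span of $\mathcal L$ and the span of the small covariance eigenvectors share a subspace $E$ of dimension $n/8$. The projection of $\Omega$ onto $E$ has total variance at most $\varepsilon^2\rho^2/8$. By Markov's inequality, a subset $\Omega_0$ containing at least half of $\Omega$ projects into a ball of radius $\varepsilon\rho/2$.

Choose a maximal set in the radius-$\rho$ ball of $E$ with pairwise distances greater than $3\varepsilon\rho$. Comparing volumes shows that it has at least $(3\varepsilon)^{-n/8}\ge16^n$ points. Move each point to $\mathcal L$ by a distance at most $\varepsilon\rho/2$. The projections onto $E$ remain more than $2\varepsilon\rho$ apart, so the corresponding translates of $\Omega_0$ are disjoint. All of them lie in the ball of radius $3\rho$, proving the claim.

**Step 2: Count integer points.** Unit cubes centered at the integer points of that ball lie in the ball of radius $3.5\rho$. Their number is at most

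$$
(3.5\,Q\sqrt{2\pi e})^n\le8^n|\mathcal B|.
$$

For part 1, take $\mathcal L=\mathbb Z^n$, whose covering radius is $\sqrt n/2\le\varepsilon\rho/2$. Step 1 gives $|\Omega|\le2^{1-n}|\mathcal B|$.

For part 2, let $\mathcal L$ be generated by the short vectors of a class. Rounding coefficients moves any point of its span by at most $nR\sqrt n/2\le\varepsilon\rho/2$. The sets $\Omega+\mathcal L$ for different classes are disjoint. Summing Step 1 over the thin classes gives $\sum|\Omega|\le2^{1-n}|\mathcal B|$. □

### B.3 The Hard Instances

Let $n\ge\max\{J,8\}$ be a power of two, and put $Q=\lfloor N/(4n)\rfloor$. In every application below, $Q\ge1$.

**Embedding a Matrix.** For each type, divide each of the age intervals $(0,\frac12)$ and $(\frac12,1)$ into $\lceil n/J\rceil$ equal slots. Select $n$ old slots with centers $z_k^{\rm old}$ and $n$ recent slots with centers $z_j^{\rm new}$. In each selected slot, place a rescaled copy of a fixed smooth bump, compactly supported inside the slot and equal to one at its center. Denote these bumps by $\chi_k^{\rm old}$ and $\chi_j^{\rm new}$.

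For $A\in[-2,2]^{n\times n}$, define

$$
K(z,z')=\kappa\sum_{j,k}A_{jk}\,\frac{\chi_j^{\rm new}(z)\chi_k^{\rm old}(z')+\chi_k^{\rm old}(z)\chi_j^{\rm new}(z')}{w(z_j^{\rm new})\,w(z_k^{\rm old})},\qquad\kappa=c_3(J/n)^s.
$$

The products of bumps have disjoint supports, and $\lceil n/J\rceil\le2n/J$. For a small constant $c_3=c_3(s)\le1$, all derivatives of orders $0,\dots,s$ are therefore bounded by one. Set $v=0$. A history with $x_k$ events at $z_k^{\rm old}$ and $y_j$ events at $z_j^{\rm new}$ has

$$
Z=\kappa N^{-2}\,y^\top Ax. \tag{21}
$$

**Choosing the Matrix.** Let $\mathsf H$ be the Sylvester Hadamard matrix, so $\mathsf H^\top\mathsf H=nI$ and $\mathsf H\mathbf1=ne_1$. With $\Pi=I-\mathbf1\mathbf1^\top/n$, take

$$
A=\Pi\mathsf H\Pi=\mathsf H-e_1\mathbf1^\top-\mathbf1e_1^\top+\mathbf1\mathbf1^\top/n.
$$

Its entries lie in $[-2,2]$, and its row and column sums vanish.

Suppose positive semidefinite matrices $\Sigma,\Sigma'$ have fewer than $n/4$ eigenvalues below $\sigma^2,\sigma'^2$, respectively. Then

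$$
\operatorname{tr}(\Sigma'A\Sigma A^\top)\ge\sigma^2\sigma'^2n^2/4. \tag{22}
$$

To see this, let $\Pi_1,\Pi_2$ project onto the spans of their remaining eigenvectors. The trace is at least $\sigma^2\sigma'^2\|\Pi_2A\Pi_1\|_F^2$. Consider the vectors $u$ such that $u\in\operatorname{ran}\Pi_1$, $\mathsf Hu\in\operatorname{ran}\Pi_2$, and both $u$ and $\mathsf Hu$ are orthogonal to $\mathbf1$. They form a subspace of dimension at least $n/2-2\ge n/4$. On this subspace, $\Pi_2A\Pi_1u=\mathsf Hu$ has norm $\sqrt n\|u\|_2$, which proves (22).

**Two Distributions.** Let $X,X'$ be uniform on $\mathcal B$ and $j$ uniform on $[n]$, all independent.

- *Instance I* has $x=X+Q\mathbf1$ and $y=\lfloor N/2\rfloor e_j$. Thus $Z=\alpha_1(AX)_j$, where $\alpha_1=\kappa\lfloor N/2\rfloor/N^2$.
- *Instance II* has $x=X+Q\mathbf1$ and $y=X'+Q\mathbf1$. Thus $Z=\alpha_2X'^\top AX$, where $\alpha_2=\kappa/N^2$.

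Both have at most $N$ events, $\mathbb EZ=0$, and $|Z|\le1/4$. Take $q(z)=\operatorname{clip}_{[0,1]}(\frac12+z)$. Then $\eta=\frac12+Z$ is balanced, and both instances belong to $\mathcal P(J,N)$.

For every vector $u$, independence and symmetry give $\mathbb E\langle u,X\rangle^4\le3Q^4\|u\|_2^4$. Hence

$$
\mathbb E(AX)_j^4\le48n^2Q^4,\qquad\mathbb E(X'^\top AX)^4\le3Q^4\,\mathbb E\|AX\|_2^4\le144n^4Q^8. \tag{23}
$$

### B.4 Lower Bounds in Theorems 2 and 3

*Proof.* For Theorem 2, let $n$ be the power of two in $[32P,64P)$, and let $R=\lfloor N^{1/4}\rfloor$. For $\gamma\ge8/\varepsilon$, we have $n\le R$ and

$$
nR\le N^{1/2}\le\varepsilon N^{3/4}/8\le\varepsilon Q.
$$

Lemma 4 then supplies $7n/8$ short independent vectors in the kernel of any $p$-row integer matrix with entries bounded by $2^b$.

For Theorem 3, let $n$ be the power of two in $[8M,16M)$. Taking $\gamma'=64/\varepsilon$ ensures $Q\ge1/\varepsilon$.

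**Step 1: One pass.** Use Instance I. Let $\tau(X)$ be the sum of the embeddings of the old events, or the recurrent state after reading them. The final summary is a function of $(\tau,j)$. Given $\tau$, the vector $X$ is uniform on a set $\Omega\subseteq\mathcal B$, with covariance $\Sigma_\tau$.

In the additive case, $\tau$ extends to an integer affine map on $\mathbb Z^n$, and part 2 of Lemma 5 applies. In the recurrent case, $\tau$ takes at most $2^M$ values, and part 1 applies with a union bound. In both cases, $\Omega$ is thin with probability at most $1/4$. Using (22) with $\Sigma'=I$,

$$
\Delta_{\rm Br}\ge\mathbb E\operatorname{Var}(Z\mid\tau,j)=\frac{\alpha_1^2}n\,\mathbb E\operatorname{tr}(A\Sigma_\tau A^\top)\gtrsim\alpha_1^2nQ^2.
$$

Lemma 3 and (23) give

$$
\Delta\gtrsim\alpha_1\sqrt n\,Q\gtrsim\kappa n^{-1/2}.
$$

This proves the lower bound for $G_{\rm one}$ and part 1 of Theorem 3.

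**Step 2: Record several passes.** Use Instance II. For an adaptive summary, let $\tau(X,X')$ record the old and recent contributions to each sum separately. The $t$-th pair is

$$
\big(\langle f_t,X+Q\mathbf1\rangle,\ \langle f_t',X'+Q\mathbf1\rangle\big),
$$

where the integer vectors $f_t,f_t'$ are determined by the earlier pairs. Extend $\tau$ to $\mathbb Z^n\times\mathbb Z^n$, using zero encoders wherever the scheme is undefined. Every nonempty level set is a product of two cosets, each of the integer kernel of a $p$-row matrix with entries bounded by $2^b$. For each fixed $X'$, part 2 of Lemma 5 therefore applies to the level sets of $\tau(\cdot,X')$. It also applies with the roles reversed.

For a recurrent encoder, let $\tau$ record the state after the old events and after the recent events in every pass. It takes at most $2^{2M}$ values. Its level sets are products, since each recorded state depends only on the preceding state and one of $X,X'$. For each fixed $X'$, part 1 of Lemma 5 bounds the probability of a thin level set by $2^{2M+1-n}\le1/4$. Again the same holds with the roles reversed.

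**Step 3: Bound the remaining variance.** In both cases, $\tau$ determines the summary. Given $\tau$, the vectors $X,X'$ are independent and uniform on sets $\Omega,\Omega'$. With probability at least $1/2$, neither set is thin. If their means are $\bar x,\bar x'$ and their covariances are $\Sigma,\Sigma'$, then

$$
\operatorname{Var}(X'^\top AX\mid\tau)=\operatorname{tr}(\Sigma'A\Sigma A^\top)+\bar x'^\top A\Sigma A^\top\bar x'+\bar x^\top A^\top\Sigma'A\bar x.
$$

The last two terms are nonnegative. Equation (22) gives $\Delta_{\rm Br}\gtrsim\alpha_2^2n^2Q^4$. By Lemma 3 and (23),

$$
\Delta\gtrsim\alpha_2nQ^2\gtrsim\kappa/n.
$$

This proves the lower bound for $G_{\rm multi}$ and part 2 of Theorem 3.

**Step 4: Fixed encoders.** Given a $(p,b)$-summary, let $F$ have columns $\phi(z_k^{\rm old})$. Lemma 4 gives a nonzero integer vector $u\in\ker F$ with $\|u\|_1\le nR\le N/4$. Multiply it by a positive integer so that $N/4\le\|u\|_1\le N/2$.

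In (21), now take $A$ with first row $\operatorname{sgn}(u)^\top$ and all other rows zero. Set $y=\lfloor N/2\rfloor e_1$, and let $x$ be the positive part $u^+$ or the negative part $u^-$, each with probability $1/2$. The two histories have the same summary. Their states satisfy

$$
Z_+-Z_-=\kappa N^{-2}\lfloor N/2\rfloor\|u\|_1\gtrsim\kappa,\qquad Z_+-Z_-\le1/4.
$$

Choose $q(z)=\operatorname{clip}_{[0,1]}(\frac12+z-\frac12(Z_++Z_-))$. The labels are balanced and no clipping occurs. By (3), $\Delta=(Z_+-Z_-)/2\gtrsim\kappa$. Since $\kappa\asymp(J/P)^s$, this proves the lower bound for $G_{\rm fix}$. □
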